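\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Yf}{Y_{\mathrm{full}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Privacy Bounds for Synthetic Voltage Phasor Release in Distribution Grids}
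\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A utility can produce training data for grid machine learning by sampling loads from a differentially private (DP) generator and solving AC power flow on its real network. Campbell et al.\ bounded what the resulting voltage phasors reveal about the admittance matrix. For $n$ buses, $T$ snapshots and perturbations of Frobenius radius $r$, their bound on $\eps$ is at least of order $rT\sqrt n$, and it applies only to networks that share a power flow manifold. We reduce the leading term to order $r\sqrt{T\log(1/\delta)}$ for the same mechanism and the same pairs of networks. We then remove the manifold condition. When the generator also samples the power factors, our guarantee covers every feasible network in the Frobenius ball, with no noise added to the voltages. The log-loads may follow any nondegenerate Gaussian mixture, correlated across buses and time. For independent log-normal loads we prove a lower bound that matches up to constant factors. We also show that the manifold condition cannot be dropped while the power factors stay fixed. The proof treats the injection likelihood and the Jacobian determinant together, so that their first-order means cancel.
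\end{abstract}

\section{Introduction}

Data-driven tools for distribution systems, including Grid Foundation Models~\cite{hamann}, are trained on long voltage records. Utilities hesitate to publish such records for two reasons. Voltages reflect what customers consume, and they can be used to learn the network~\cite{deka}.

Campbell, Zhang, Scaglione, Kerr, Chesler and Peisert~\cite{source} proposed one mechanism for both concerns. It fits a DP model to historical loads, samples new loads, and publishes the voltages that these loads produce on the true network. The customers are protected by post-processing. The main theorem of~\cite{source} states that the randomness of the loads also protects the admittance matrix, with an explicit budget $(\eps,\delta)$. That budget grows linearly in the horizon and at least as the square root of the number of buses. It also compares only networks whose voltages lie on the same manifold. This paper determines the correct growth rate and shows when the manifold condition can be removed.

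\subsection{Synthetic Data and Network Privacy}

Earlier mechanisms protect a network by perturbing its parameters and then restoring feasibility~\cite{fioretto,dvorkin}. On the customer side, Liu et al.~\cite{liu} release a DP Gaussian mixture model (DP-GMM) of the loads. The use of random inputs to hide a network was analyzed for linear graph filters in~\cite{filters}, through R\'enyi divergences. The explicit bound there has a term proportional to $nT$.

The closest results are~\cite[Thm.~1]{source} and its successor~\cite[Thm.~1]{followup}. The successor samples loads without truncation and adds to $\delta$ the probability of leaving the operating region. It keeps the manifold condition and the formula for $\eps$. To our knowledge this formula is the best available for the mechanism, and neither paper gives a lower bound. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[t]
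\centering
\caption{Guarantees for the admittance matrix.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Pairs covered} & \textbf{Leading term of $\eps$} & \textbf{Lower bound}\\
\midrule
\cite{source}, \cite{followup} & common manifold & $rT\sqrt n\,\bigl(\sqrt d/(\sigma s)+m\sqrt n\bigr)$ & none\\
This work, fixed power factors & common manifold & $r\sqrt{dT\log(1/\delta)}\,\bigl(1/(\sigma s)+m\bigr)$ & matching for $d=1$\\
This work, random power factors & all & $r\sqrt{dT\log(1/\delta)}\,\bigl(1/(\sigma s)+m\bigr)$ & matching\\
\bottomrule
\end{tabular}

\vspace{3pt}
\parbox{0.92\linewidth}{Rates are for independent loads of size $s$ and logarithmic standard deviation $\sigma\le1$. The perturbation has at most $d$ entries per row, and $m$ bounds the inverse Jacobian. Voltage limits and the Kron factor are treated as constants. Corollary~\ref{cor:tight} states the conditions under which the bounds match.}
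\end{table}

\subsection{From Two Bounds to One}

The log-likelihood ratio between two networks is the sum of an injection term and a Jacobian term. In~\cite{source,followup} the two are bounded separately, as is also done for objective perturbation~\cite{chaudhuri,watkins}. Each term can have a mean of order $rT$, but the two means cancel to first order. We capture this with one change of variables. If a voltage generated by the log-load $x$ is explained on the other network by $x+u(x)$, we integrate along the opposite displacement $x-\lambda u(x)$. This controls the exponential moments of the whole ratio.

The argument has several antecedents. For Gaussian measures, the cancellation underlies Ramer's change of variables formula~\cite{ramer}, and~\cite{uz} develops that formula and related exponential moment bounds. For constant shifts, the link between R\'enyi divergences and upper bounds on curvature is studied in~\cite{ac}. The passage from moments to privacy is standard~\cite{bun,blm}. We need a version for nonlinear shifts and non-Gaussian densities on a bounded domain. The univalence theorem of Gale and Nikaido~\cite{gn} supplies the injectivity that this version requires, however much the load sizes differ between buses.

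\subsection{Contributions}

\begin{itemize}
\item \textbf{A square-root privacy bound.} Theorem~\ref{thm:main} gives $\eps\approx\mu^2/2+\mu\sqrt{2\log(2/\delta)}$ with $\mu$ of order $r\sqrt{dT}$. On the pairs treated in~\cite{source,followup}, the leading term improves by a factor of order $\sqrt{nT/\log(1/\delta)}$ (Corollary~\ref{cor:compare}).
\item \textbf{No manifold condition.} With random power factors, the theorem holds for all feasible networks within distance $r$, including those with a different set of lines.
\item \textbf{Matching lower bounds.} For independent log-normal loads, the dependence on $r$, $d$, $T$, $\delta$ and the load spread is optimal up to constants (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).
\item \textbf{A limit of fixed power factors.} Under a mild nondegeneracy condition, one snapshot reveals an arbitrarily small change in a single line (Proposition~\ref{prop:singular}).
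\end{itemize}

\section{System Model}

We use the network model of~\cite{source}. A feeder has a slack bus $0$ with public voltage $v_0$, retained buses $1,\dots,n$, and a set $\cZ$ of zero-injection buses. Its admittance matrix $\Yf$ is complex symmetric and belongs to a class $\cY$ of feasible feeders. We write $j=\sqrt{-1}$. Products ($\circ$), quotients, exponentials and logarithms of vectors are entrywise.

\subsection{Kron Reduction}

Let $\mathcal R=\{0,\dots,n\}$, assume that the block $Y_{\cZ\cZ}$ is invertible, and put $\Phi=-Y_{\cZ\cZ}^{-1}Y_{\cZ\mathcal R}$. Let $\hat Y\in\C^{n\times(n+1)}$ consist of rows $1,\dots,n$ of the Schur complement $Y_{\mathcal R\mathcal R}+Y_{\mathcal R\cZ}\Phi$. For $v\in\C^n$ and $\hat v=(v_0,v)$, the injected current is $\hat Y\hat v=Yv+b$, where $Y$ is the reduced $n\times n$ matrix and $b$ is the slack offset. In subscripts, $Y$ stands for the whole feeder.

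\begin{lemma}\label{lem:kron}
Let $\kappa=\sup_{\cY}(1+\|\Phi\|_{\op}^2)$. Any two feeders in $\cY$ satisfy
\begin{equation}\label{eq:kron}
\|\hat Y'-\hat Y\|_F\le\kappa\,\|\Yf'-\Yf\|_F .
\end{equation}
\end{lemma}

The proof, a standard Schur complement identity, is in Appendix~\ref{app:kron}. The corresponding estimate in~\cite{source} holds to first order. We use only~\eqref{eq:kron}, so any constant $\kappa\ge1$ for which it holds on the pairs being compared will do.

\subsection{AC Power Flow}

The generation $s_t^g(v)$ at time $t$ is public and may include volt-var control. We assume it is $C^1$ near the operating voltages. The load that a voltage $v$ implies is
\begin{equation}\label{eq:S}
S_{Y,t}(v)=s^g_t(v)-v\circ\overline{\hat Y\hat v}.
\end{equation}
Define the real-linear map $M_{Y,t}(v)$ on $\C^n\cong\R^{2n}$ by $DS_{Y,t}(v)=-\diag(v)M_{Y,t}(v)$. Up to a unitary change of basis, this is the normalized effective Jacobian of~\cite{source}.

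\subsection{Injection Model}

Write the load at bus $k$ and time $t\le T$ as $s_{kt}=e^{x_{kt}}$. The real part of $x_{kt}$ is the logarithm of the apparent power, and its imaginary part is the power factor angle. We consider two models.
\begin{itemize}
\item \textbf{Model F (fixed power factors).} The angles equal public constants $\theta_k$, so $x$ ranges over $\cX\cong\R^{nT}$. This is the model of~\cite{source,followup}.
\item \textbf{Model R (random power factors).} The angles are sampled too, so $\cX=\C^{n\times T}\cong\R^{2nT}$. One can fit the generator to complex loads, or add small random angles to Model F.
\end{itemize}

\begin{assumption}[Load density]\label{as:load}
The generator has a positive density $f$ on $\cX$. There are weights $h_{kt}\ge0$ such that $\log f(x)+\frac12\|x\|_h^2$ is convex, where $\|x\|_h^2=\sum_{k,t}h_{kt}|x_{kt}|^2$.
\end{assumption}

Every finite mixture of nondegenerate Gaussians qualifies. Take $h_{kt}$ to be the largest absolute row sum of any component's precision matrix among the rows belonging to $(k,t)$. By diagonal dominance each component times $e^{\|x\|_h^2/2}$ is log-convex, and sums of log-convex functions are log-convex. The log-normal classes of~\cite{source} are a special case, because the active load is $|s_{kt}|\cos\theta_k$.

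The load envelope is a compact box $\cB\subset\cX$ with nonempty interior and with angles in $[-\pi/2,\pi/2]$. Let $p_\cB=\int_\cB f$, let $\nu$ be the law $f$ conditioned on $\cB$, and let $s_{\min}$ be the smallest value of any $|s_{kt}|$ on $\cB$.

\subsection{Operating Voltage Set}

As in~\cite{source}, we need a regular power flow solution for each admissible load.

\begin{assumption}[Regular operation]\label{as:pf}
There are a set $\cS\subset\{v:V_{\min}\le|v_k|\le V_{\max}\ \forall k\}$, with $V_{\min}>0$ and $|v_0|\le V_{\max}$, and a constant $m$ with the following property. For every feeder in $\cY$, every $t$ and every $x\in\cB$, the equation $S_{Y,t}(v)=e^{x_t}$ has exactly one solution $v=G_{Y,t}(x_t)$ in $\cS$. This solution is continuous in $x_t$ and satisfies $\|M_{Y,t}(v)^{-1}\|_{\op}\le m$.
\end{assumption}

By the inverse function theorem, $G_Y=(G_{Y,t})_{t\le T}$ is $C^1$ on $\cB$. The constant $m$ plays the role of $\|\tilde M^{-1}\|_\star$ in~\cite{source}.

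\section{Privacy Preliminaries}

\subsection{Threat Model}

The adversary sees the whole voltage trajectory. It knows $f$, $\cB$, the generation and the two candidate feeders, but not the sampled loads. All statements are conditional on the fitted generator, so they remain valid if the generator is published.

\subsection{Differential Privacy and Adjacency}

Let $P_Y$ be the output law. Let $\Lambda=\log(dP_Y/dP_{Y'})\in[-\infty,\infty]$, with both densities taken relative to $P_Y+P_{Y'}$.

\begin{definition}[Probabilistic DP~\cite{pdp}]
A mechanism is $(\eps,\delta)$-PDP on a symmetric set $\cA$ of pairs of feeders if $P_Y(|\Lambda|>\eps)\le\delta$ for every pair in $\cA$.
\end{definition}

This implies $(\eps,\delta)$-DP, which requires $P_Y(F)\le e^\eps P_{Y'}(F)+\delta$ for every event $F$ and every pair in $\cA$.

\begin{definition}[Adjacency]\label{def:adj}
Two feeders in $\cY$ are \emph{$(r,d)$-adjacent} if $\|\Yf'-\Yf\|_F\le r$ and each row of $\Delta\hat Y=\hat Y'-\hat Y$ has at most $d$ nonzero entries. In Model F they are \emph{compatible} if
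\begin{equation}\label{eq:compat}
[S_{Y',t}(G_{Y,t}(x_t))]_k\in e^{j\theta_k}\R\qquad\text{for all }x\in\cB,\ k,\ t,
\end{equation}
and the same holds with the feeders exchanged.
\end{definition}

The choice $d=n+1$ gives the entire Frobenius ball. The estimates of~\cite{source,followup} keep $b$ fixed and allow $d_{\max}\le n$ entries per row, which corresponds to $d=d_{\max}$. Compatibility says that the voltages of one feeder have the prescribed power factors on the other. It therefore follows from the common-manifold condition of those papers.

\subsection{The Mechanism}

\begin{definition}[DP-Powerflow~\cite{source}]\label{def:mech}
Sample $x\sim\nu$ and publish $G_Y(x)$.
\end{definition}

In both models the output solves the AC equations on the true feeder. Historical loads enter only through the generator, and so they keep its DP guarantee. Since the loads are bounded, some outputs of one feeder may be impossible for another. We write
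\begin{equation}
\delta_\partial=\sup_{\cA}P_Y\bigl(\text{output}\notin G_{Y'}(\cB)\bigr).
\end{equation}
The event in question has probability zero under $P_{Y'}$. Hence every valid DP guarantee has failure probability at least $\delta_\partial$. When adjacent feeders are required to have the same reachable voltages, as in~\cite{source}, $\delta_\partial=0$.

\section{Privacy Analysis}

Fix $r>0$ and a symmetric set $\cA$ of $(r,d)$-adjacent pairs. In Model F the pairs must be compatible. In Model R there is no further condition. Define
\begin{equation}\label{eq:constants}
c=V_{\max}^2\sqrt d\,\kappa r,\qquad
\rho=\frac{c}{s_{\min}},\qquad
\alpha=\sqrt2\Bigl(1+\sqrt d\,\frac{V_{\max}}{V_{\min}}\Bigr)m\kappa r,\qquad
\beta=\frac{\alpha+\rho}{1-\rho}.
\end{equation}
We assume $\alpha+2\rho<1$ throughout this section, so that $\rho<1/2$ and $\beta<1$.

\subsection{Log-Likelihood-Ratio Decomposition}

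Fix a pair in $\cA$. For $x\in\cB$ let $s=e^x$ and $v=G_Y(x)$. The two feeders explain $v_t$ by loads that differ by
\[
\Delta s_t=S_{Y',t}(v_t)-S_{Y,t}(v_t)=-v_t\circ\overline{\Delta\hat Y\hat v_t}.
\]
Cauchy--Schwarz on each row, together with~\eqref{eq:kron}, gives
\begin{equation}\label{eq:rows}
|\Delta s_{kt}|\le c_k:=V_{\max}^2\sqrt d\,\|\Delta\hat Y_{k,:}\|_2,\qquad\sum_kc_k^2\le c^2 .
\end{equation}
Thus $w=\Delta s/s$ has entries of modulus at most $\rho$. Using the principal logarithm, set
\[
u(x)=\log(1+w),\qquad\cE=\{x\in\cB:\ x+u(x)\in\cB\}.
\]
In Model F compatibility makes $w$ real. So $x+u(x)\in\cX$ in both models.

\begin{lemma}\label{lem:llr}
For $x\in\cB$, we have $G_Y(x)\in G_{Y'}(\cB)$ if and only if $x\in\cE$. For almost every $x\in\cE$, the value of $\Lambda$ at $G_Y(x)$ is
\begin{equation}\label{eq:llr}
\Lambda_u(x)=\underbrace{\log\frac{f(x)}{f(x+u(x))}}_{\text{Term I}}\ \underbrace{-\,\log|\det(I+Du(x))|}_{\text{Term II}} .
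\end{equation}
\end{lemma}

Appendix~\ref{app:llr} gives the proof. This is the decomposition of~\cite{source}, written in log-load coordinates.

\subsection{Injection and Jacobian Sensitivity}

The sampled loads enter the bound through the quantity
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\max_k\sum_{t=1}^T\frac{h_{kt}+4}{|s_{kt}|^2},
\end{equation}
which does not depend on the feeder.

\begin{proposition}\label{prop:sens}
For each $x\in\cB$ there is a positive diagonal matrix $R(x)$ such that $A(x)=R(x)Du(x)R(x)^{-1}$ satisfies $\|A(x)\|_{\op}\le\beta$ and
\begin{equation}\label{eq:W}
W(x):=\|u(x)\|_h^2+\|A(x)\|_F^2\le\frac{c^2\Gamma(x)+2T\alpha^2}{(1-\rho)^2}.
\end{equation}
The matrix $R(x)$ is continuous in $x$.
\end{proposition}

The proof is in Appendix~\ref{app:sens}.

\subsection{Bounding Terms I and II Together}

The next inequality makes no reference to power flow, and the dimension does not appear in it.

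\begin{proposition}\label{prop:moment}
Let $f$ satisfy Assumption~\ref{as:load}, and let $u$ be any $C^1$ vector field on the box $\cB$. Suppose that each $Du(x)$ is similar, through a positive diagonal matrix continuous in $x$, to a matrix $A(x)$ with $\|A(x)\|_{\op}\le\beta<1$. Define $\Lambda_u$ and $W$ on $\cB$ as in~\eqref{eq:llr} and~\eqref{eq:W}. For $0<\lambda<1/\beta$, put
\[
q(\lambda)=\frac{\lambda}{2(1-\beta)}+\frac{\lambda^2}{2(1-\lambda\beta)},\qquad\Psi(x)=x-\lambda u(x).
\]
Then
\begin{equation}\label{eq:moment}
\int_\cB e^{\lambda\Lambda_u(x)-q(\lambda)W(x)}f(x)\,dx\le\int_{\Psi(\cB)}f\le1 .
\end{equation}
\end{proposition}

See Appendix~\ref{app:moment} for the proof. The two propositions yield our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:load} and~\ref{as:pf} hold, and let $\alpha+2\rho<1$. Let $\cA$ be any symmetric set of $(r,d)$-adjacent pairs in Model R, or of compatible $(r,d)$-adjacent pairs in Model F. Choose $\bar\Gamma>0$ and $\delta_\Gamma\ge0$ with $\nu(\Gamma(x)>\bar\Gamma)\le\delta_\Gamma$. For $\delta\in(0,1)$, set
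\begin{equation}\label{eq:mu}
\mu=\frac{\sqrt{c^2\bar\Gamma+2T\alpha^2}}{1-\rho},\qquad L=\log\frac{2}{p_\cB\,\delta}.
\end{equation}
Then the mechanism is $(\eps,\ \delta+2\delta_\Gamma+\delta_\partial)$-PDP on $\cA$, with
\begin{equation}\label{eq:eps}
\eps=\frac{\mu^2}{2(1-\beta)}+\mu\sqrt{2L}+\beta L .
\end{equation}
One may take $L=\log(2/\delta)$ in either of the following cases.
\begin{enumerate}
\item[(a)] $\delta_\partial=0$, as in~\cite{source}.
\item[(b)] In Model F, $x$ is drawn from $f$ without truncation, as in~\cite{followup}. For $x\notin\cB$ the output may be any power flow solution or a failure symbol. Here $\delta_\partial$ is replaced by $\delta_\cE=\sup_\cA\Pr(x\notin\cE)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The choice $\bar\Gamma=\max_\cB\Gamma$ gives $\delta_\Gamma=0$. A quantile of $\Gamma$ replaces the smallest admissible load by a typical one, and it can be computed from the generator alone.

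With the other constants fixed, $\mu$ grows like $r\sqrt{dT}$. The first two terms of~\eqref{eq:eps} have the form of the usual tail bound for a Gaussian mechanism with signal-to-noise ratio $\mu$. The Jacobian contributes $\sqrt{2T}\alpha$ to $\mu$, whereas it contributes at least $T\sqrt n\,\alpha$ to the earlier budget.

\begin{remark}[Load margins]\label{rem:margins}
Every entry of $u$ has modulus at most $\rho/(1-\rho)$. Suppose $f$ is a Gaussian mixture. Suppose also that, for each component and each real coordinate, the distance from the mean to either end of the interval is at least $\rho/(1-\rho)$ plus $z$ standard deviations, with the mean inside the interval. A union bound over the coordinates gives
\begin{equation}\label{eq:margins}
\max\{1-p_\cB,\ \delta_\partial,\ \delta_\cE\}\le2nTe^{-z^2/2}.
\end{equation}
The margins therefore need to grow only like $\sqrt{\log(nT/\delta)}$ standard deviations.
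\end{remark}

\begin{remark}[Line changes]
If only lines between buses of $\mathcal R$ change, the rows of $\Delta\hat Y$ sum to zero. Then $\Delta\hat Y\hat v=\Delta\hat Y(\hat v-v_0\mathbf 1)$. In the definitions of $c$ and $\alpha$, one factor $V_{\max}$ can then be replaced by $\sup_{v\in\cS}\max_k|v_k-v_0|$, which is small on a regulated feeder.
\end{remark}

\section{Analytical Evaluation}

We compare Theorem~\ref{thm:main} first with the earlier guarantee and then with what an adversary can achieve.

\subsection{Bounds Under Comparison}

In~\cite{source,followup}, the buses in class $\mathcal C_\ell$ have independent Gaussian log-load trajectories with covariance $\Sigma^{(\ell)}$, and their active loads in the envelope are at least $p^{(\ell)}_{\min}$. Let $\gamma^{(\ell)}$ be the sum of the absolute entries of $(\Sigma^{(\ell)})^{-1}$. Take $d=d_{\max}$, and use the same $\kappa$ and $m$ in both bounds. Let $\alpha_0$ be $\alpha$ with $d$ replaced by $n$. For $\alpha_0<1/4$, the budget in both papers is
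\begin{equation}\label{eq:old}
\eps_0=\frac{T\sqrt n\,\alpha_0(2+\alpha_0)}{2(1-4\alpha_0)}+\frac{\bar\psi^2}2+\bar\psi\,\tau
+c\sum_\ell\frac{\sqrt{\gamma^{(\ell)}|\mathcal C_\ell|\,\mathbf 1^\top\Sigma^{(\ell)}\mathbf 1}}{p^{(\ell)}_{\min}},
\end{equation}
where $\bar\psi^2=c^2\sum_\ell\gamma^{(\ell)}/(p_{\min}^{(\ell)})^2$ and $\tau^2=nT+2\sqrt{nT\log(1/\delta)}+2\log(1/\delta)$.

\begin{corollary}\label{cor:compare}
Consider the setting of~\cite{source} or of~\cite{followup}, under Assumption~\ref{as:pf}. Suppose that the log-loads have variance at most $1$ and that $\eps_0\le T\sqrt n/4$. Put $\bar\eps=\eps_0/\sqrt{nT}$ and $L=\log(2/\delta)$. Then, with the same failure probability, $\eps_0$ can be replaced by
\[
7\bar\eps^{\,2}+\Bigl(3\sqrt{2L}+\frac{4L}{3\sqrt T}\Bigr)\bar\eps .
\]
\end{corollary}

The proof is in Appendix~\ref{app:compare}. For $n=100$ and $T=96$, the restriction on $\eps_0$ excludes only budgets above $240$.

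Evaluating~\eqref{eq:eps} directly gives a larger gain than the corollary. As an illustration, take one class with $\Sigma=0.3^2I$, and let $n=100$, $s_{\min}=p_{\min}$, $\rho=0.005$, $\alpha\le\alpha_0=0.001$ and $\delta=10^{-5}$. For one day ($T=96$), \eqref{eq:old} gives $22.3$ and~\eqref{eq:eps} gives at most $1.05$. For thirty days the values are $656$ and at most $5.9$. These numbers are evaluations of the two formulas, and we have not simulated a feeder.

\subsection{Lower Bounds}

Let $\cK$ be a set of $d$ retained buses. Suppose that an angle $\varphi$ and a number $V_0>0$ satisfy
\begin{equation}\label{eq:sector}
\re\bigl(e^{j(\varphi-\theta)}v_k\bar v_l\bigr)\ge V_0^2
\end{equation}
for all $k,l\in\cK$, all $v\in\cS$ and all load angles $\theta$ that $\cB$ allows at bus $k$. In Model F we take $d=1$ and $\varphi=\theta_k$, so that~\eqref{eq:sector} always holds with $V_0=V_{\min}$. In Model R it holds with $V_0^2=V_{\min}^2\cos\omega$ whenever $|\varphi-\theta|+|\arg(v_k/v_l)|\le\omega<\pi/2$.

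For $|\zeta|=1$, consider any feeder together with its neighbor
\begin{equation}\label{eq:hard}
\Yf'=\Yf+\frac rd\,\bar\zeta\,\mathbf 1_\cK\mathbf 1_\cK^\top .
\end{equation}
We assume that both lie in $\cY$. They are $(r,d)$-adjacent. In Model F with $\zeta=e^{j\varphi}$, they differ by a shunt that has the power factor of the local load, so they are also compatible.

We call the generator \emph{white} if its coordinates are independent, $\log|s_{kt}|\sim\mathcal N(\log s_0,\sigma^2)$, the angles in Model R are $\mathcal N(\theta_k,\sigma_\theta^2)$, and $\cB$ is centered at the mean. Put $\sigma_*=\sigma$ in Model F and $\sigma_*=\min(\sigma,\sigma_\theta)$ in Model R, and define
\[
\mu_*=\frac{rV_0^2\sqrt{dT}}{\sigma_*s_0}.
\]
Let $Q$ denote the standard normal upper tail.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:pf} and~\eqref{eq:sector} hold. Suppose the mechanism is $(\eps,\delta)$-DP on the pair~\eqref{eq:hard}, with $0<\delta<1$.
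\begin{enumerate}
\item[(a)] Let the generator be white, with $p_\cB\ge1-\delta$ and $\rho<1$. Take $\zeta=e^{j\varphi}$ if $\sigma_*=\sigma$, and $\zeta=je^{j\varphi}$ otherwise. For every $z$ with $Q(z)>4\delta$,
\begin{equation}\label{eq:lower}
\eps\ge\frac{\mu_-^2}2+\mu_-z+\log\Bigl(1-\frac{4\delta}{Q(z)}\Bigr),\qquad
\mu_-=\frac{\mu_*}{1+\rho}\,e^{-\sigma\sqrt{2\log(1/\delta)/(dT)}} .
\end{equation}
\item[(b)] Take $\zeta=e^{j\varphi}$, and replace $\nu$ by any law on $\cB$ that is the same for both feeders. If the average of $|s_{kt}|$ over $k\in\cK$ and $t\le T$ has variance at most $\varsigma^2/(dT)$, with $\varsigma>0$, then
\[
\eps+\delta\ge\frac34\cdot\frac{rV_0^2\sqrt{dT}}{rV_0^2\sqrt{dT}+4\varsigma}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. By part (b), no other choice of uncorrelated loads with the same variance avoids the rate $r\sqrt{dT}$. Part (a) determines the order of the optimal budget.

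\begin{corollary}\label{cor:tight}
In the setting of Theorem~\ref{thm:lower}(a), let $\cA$ be as in Theorem~\ref{thm:main} and contain the pair~\eqref{eq:hard}. Suppose that $\delta\le10^{-3}$, $\sigma\le1$, $\alpha+\rho\le1/4$ and $T\ge(s_0/s_{\min})^2\log(4n/\delta)$. Suppose also that the margins make the right side of~\eqref{eq:margins} at most $\delta$. Let $\eps_{\mathrm{opt}}$ be the infimum of the $\eps$ for which the mechanism is $(\eps,4\delta)$-DP on $\cA$. Then
\[
C^{-1}\Bigl(\mu_*^2+\mu_*\sqrt{\log(1/\delta)}\Bigr)-16\sqrt\delta\ \le\ \eps_{\mathrm{opt}}\ \le\ C\Bigl(\mu_*^2+\mu_*\sqrt{\log(1/\delta)}\Bigr).
\]
The constant $C$ depends only on upper bounds for $\kappa$, $V_{\max}/V_0$, $V_{\max}/V_{\min}$ and $ms_0/V_0^2$. The same holds for PDP.
\end{corollary}

The proof is in Appendix~\ref{app:tight}. Taking $d=n$ shows that a factor $\sqrt n$ is necessary for dense perturbations, although sparse ones do not incur it.

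The leading constants are also close. By~\eqref{eq:ratio} below, $\mu/\mu_-\le(1+o(1))\kappa V_{\max}^2/V_0^2$ as $\sigma$, $\rho$ and $(s_0/s_{\min})^2\log(n/\delta)/T$ tend to zero with the quantities that determine $C$ bounded. In Model F, with no zero-injection buses and voltages in $[0.95,1.05]$~p.u., the limiting factor is below $1.23$.

\subsection{Fixed Power Factors}

It remains to ask whether Model F could do without compatibility.

\begin{proposition}\label{prop:singular}
Consider Model F under Assumption~\ref{as:pf}. Let each $s^g_t$ be real-analytic in $v$, as it is when there is no volt-var control.
\begin{enumerate}
\item[(a)] If two feeders are not compatible, a single snapshot distinguishes them with probability one. No $(\eps,\delta)$-DP guarantee with $\eps<\infty$ and $\delta<1$ holds for them.
\item[(b)] Suppose two distinct feeders differ only in the admittance of a line between retained buses $k$ and $l$. If the phase of $v_k/v_l$ at $v=G_{Y,t}(x_t)$ is not constant on $\cB$ for some $t$, then the feeders are not compatible.
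\end{enumerate}
\end{proposition}

See Appendix~\ref{app:singular}. Under these hypotheses, the common-manifold adjacency of~\cite{source,followup} excludes the switching of any single such line whose angle difference responds to the loads. Model R covers these changes when they are small enough for Theorem~\ref{thm:main}. Its cost grows like $1/\sigma_\theta$ as the angles become deterministic, and Theorem~\ref{thm:lower}(a) shows that this growth is necessary for Frobenius-ball adjacency.

\section{Conclusion}

For independent log-normal loads, the privacy cost of releasing synthetic voltage phasors is governed by the ratio $r\sqrt{dT}/(\sigma_*s_0)$. The upper bound extends to correlated Gaussian mixtures, and it needs no manifold condition once the power factors are random. The guarantee still requires a regular power flow solution on the whole load envelope. It also protects only admittance changes whose effect on the implied loads is small. The lower bounds show that this second restriction belongs to the mechanism, so hiding large changes over a long horizon will require a different design.

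\appendices

\section{Proof of Lemma~\ref{lem:kron}}\label{app:kron}

Let $Y_K$ and $Y_K'$ be the two Schur complements on $\mathcal R$, which are symmetric. Put $E=\binom{I}{\Phi}$ and $E'=\binom{I}{\Phi'}$. Then $\Yf E=\binom{Y_K}{0}$, and by symmetry $E'^\top\Yf'=(Y_K'\ \ 0)$. Hence
\[
Y_K'-Y_K=E'^\top(\Yf'-\Yf)E .
\]
We have $\|E\|_{\op}^2=1+\|\Phi\|_{\op}^2\le\kappa$, and likewise for $E'$. Deleting row $0$ does not increase the Frobenius norm. \qed

\section{Proof of Lemma~\ref{lem:llr}}\label{app:llr}

The exponential is injective on the strip $|\im x_{kt}|<\pi$, and $S_Y(G_Y(x))=e^x$. So $G_Y$ is a continuous injection of the compact set $\cB$, and hence a homeomorphism onto its image.

Put $U(x)=x+u(x)$. Since $|w_{kt}|<1$, we have $|\im u_{kt}|<\pi/2$, so $U(x)$ lies in the strip. By construction $e^{U(x)}=S_{Y'}(G_Y(x))$. If $G_Y(x)=G_{Y'}(x')$ with $x'\in\cB$, then $e^{U(x)}=e^{x'}$, and so $U(x)=x'\in\cB$. Conversely, if $U(x)\in\cB$, uniqueness in Assumption~\ref{as:pf} gives $G_{Y'}(U(x))=G_Y(x)$. This proves the first claim and shows that $U$ is injective on $\cE$.

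For a Borel set $F\subset\cE$, the change of variables formula for injective Lipschitz maps gives
\[
P_{Y'}(G_Y(F))=\nu(U(F))=\frac1{p_\cB}\int_Ff(U(x))\,|\det DU(x)|\,dx .
\]
Comparing this with $P_Y(G_Y(F))=p_\cB^{-1}\int_Ff$ proves~\eqref{eq:llr}. \qed

\section{Proof of Proposition~\ref{prop:sens}}\label{app:sens}

Since $u_t$ depends only on $x_t$, the matrix $Du$ is block diagonal in time. In Steps 1 and 2 we fix $t$ and drop it. Norms of maps on $\C^n$ refer to their real $2n\times2n$ matrices. In particular, for a complex matrix $B$, the maps $z\mapsto Bz$ and $z\mapsto\overline{Bz}$ have Frobenius norm $(2\sum_{k,l}|B_{kl}|^2)^{1/2}$.

\emph{Step 1: The change in the Jacobian.} Let $\Delta M=M_{Y'}(v)-M_Y(v)$. Generation cancels in this difference, and~\eqref{eq:S} gives
\[
\Delta M\,z=\bigl(\overline{\Delta\hat Y\hat v}/v\bigr)\circ z+\overline{(Y'-Y)z}.
\]
We have $\|\Delta\hat Y\hat v\|_2\le\sqrt d\,V_{\max}\kappa r$, and $Y'-Y$ is a submatrix of $\Delta\hat Y$. Therefore $\|\Delta M\|_F\le\sqrt2(\sqrt d\,V_{\max}/V_{\min}+1)\kappa r$. It follows that $N=\Delta M\,M_Y(v)^{-1}$ satisfies $\|N\|_{\op}\le\|N\|_F\le\alpha$.

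\emph{Step 2: The derivative of $u$.} Let $J=\diag(s/v)$, and let a dot denote the derivative in a direction $\dot x$. Differentiating $S_Y(v)=e^x$ gives $\dot v=-M_Y(v)^{-1}J\dot x$. The derivative of $\Delta s$ is therefore $-\diag(v)\Delta M\dot v=\diag(v)NJ\dot x$. Since $w=\Delta s/s$ and $\dot u=\dot w/(1+w)$,
\[
\dot u=\diag(1+w)^{-1}\bigl[J^{-1}NJ-\diag(w)\bigr]\dot x .
\]
Write $J=RO$, where $R=\diag|s/v|$ and $O$ is diagonal and unitary. Complex diagonal matrices commute, so
\[
A=R\,Du\,R^{-1}=\diag(1+w)^{-1}\bigl[O^{-1}NO-\diag(w)\bigr].
\]
Using $|w_k|\le\rho$, we obtain
\begin{equation}\label{eq:Ablock}
\|A\|_{\op}\le\frac{\alpha+\rho}{1-\rho}=\beta,\qquad
\|A\|_F^2\le\frac{(\alpha+\sqrt2\|w\|_2)^2}{(1-\rho)^2}\le\frac{2\alpha^2+4\|w\|_2^2}{(1-\rho)^2}.
\end{equation}
In Model F, $\dot x$ is real, and $\dot u$ is real because $u$ is real on $\cB$. The matrix $R$ also preserves $\R^n$. The required block is then the restriction of $A$ to the invariant subspace $\R^n$, and restriction increases neither norm.

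\emph{Step 3: Summing over time.} The logarithmic series gives $|u_{kt}|\le|w_{kt}|/(1-\rho)$. By~\eqref{eq:Ablock} and~\eqref{eq:rows},
\[
(1-\rho)^2W\le2T\alpha^2+\sum_{k,t}(h_{kt}+4)|w_{kt}|^2
\le2T\alpha^2+\sum_kc_k^2\sum_t\frac{h_{kt}+4}{|s_{kt}|^2}\le2T\alpha^2+c^2\Gamma(x).
\]
This is~\eqref{eq:W}. \qed

\section{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

\emph{Step 1: The density.} The point $x$ is the convex combination of $x+u$ and $x-\lambda u$ with weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$. Moreover,
\[
\lambda\|x+u\|_h^2+\|x-\lambda u\|_h^2-(1+\lambda)\|x\|_h^2=\lambda(1+\lambda)\|u\|_h^2 .
\]
Convexity of $\log f+\frac12\|\cdot\|_h^2$ therefore gives
\begin{equation}\label{eq:density}
\log f(x)+\lambda\log\frac{f(x)}{f(x+u)}\le\log f(\Psi(x))+\frac{\lambda(1+\lambda)}2\|u\|_h^2 .
\end{equation}

\emph{Step 2: The determinant.} Let $B$ be a real square matrix with $\|B\|_{\op}<1$. Then $\det(I+B)>0$, because $I+tB$ is invertible for $0\le t\le1$. For $i\ge2$ we have $|\tr B^i|\le\|B\|_F^2\|B\|_{\op}^{i-2}$. The series for $\log\det$ gives
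\[
|\log\det(I+B)-\tr B|\le\frac{\|B\|_F^2}{2(1-\|B\|_{\op})}.
\]
Apply this to $B=A$ and to $B=-\lambda A$. The traces cancel in the combination
\[
-\lambda\log\det(I+A)-\log\det(I-\lambda A)\le q(\lambda)\|A\|_F^2 .
\]
Determinants are invariant under similarity, so
\begin{equation}\label{eq:det}
-\lambda\log\det(I+Du)\le\log\det D\Psi+q(\lambda)\|A\|_F^2 .
\end{equation}
Adding~\eqref{eq:density} and~\eqref{eq:det}, and using $\lambda(1+\lambda)/2\le q(\lambda)$, yields
\begin{equation}\label{eq:pointwise}
e^{\lambda\Lambda_u(x)-q(\lambda)W(x)}f(x)\le f(\Psi(x))\det D\Psi(x).
\end{equation}

\emph{Step 3: Injectivity.} The Gale--Nikaido theorem~\cite{gn} states that a differentiable map from a closed rectangle in $\R^D$ to $\R^D$ is injective if all principal minors of its Jacobian are positive at every point. A diagonal similarity preserves every principal minor. Hence the principal minors of $D\Psi(x)$ are those of $I-\lambda A(x)$. Each principal submatrix of $\lambda A(x)$ has norm at most $\lambda\beta<1$, so these minors are positive by Step 2. Thus $\Psi$ is injective on $\cB$.

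\emph{Step 4: Integration.} By injectivity, the integral over $\cB$ of the right side of~\eqref{eq:pointwise} equals $\int_{\Psi(\cB)}f$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Upper tail.} Fix a pair in $\cA$ and take $\lambda=\sqrt{2L}/(\mu+\beta\sqrt{2L})$. Then $1-\lambda\beta=\mu/(\mu+\beta\sqrt{2L})>0$, and
\[
q(\lambda)\mu^2-\lambda\eps=\frac{L\mu-(2L\mu+\beta L\sqrt{2L})}{\mu+\beta\sqrt{2L}}=-L .
\]
By Proposition~\ref{prop:sens}, $W\le\mu^2$ wherever $\Gamma\le\bar\Gamma$. On the set $F=\{x\in\cB:\Lambda_u>\eps,\ \Gamma\le\bar\Gamma\}$, the exponent in~\eqref{eq:moment} is therefore at least $L$. Hence
\begin{equation}\label{eq:chernoff}
\int_Ff\le e^{-L}\int_{\Psi(\cB)}f\le e^{-L}.
\end{equation}
Lemma~\ref{lem:llr} now gives $P_Y(\eps<\Lambda<\infty)\le\delta_\Gamma+e^{-L}/p_\cB=\delta_\Gamma+\delta/2$. It also gives $P_Y(\Lambda=\infty)\le\delta_\partial$.

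\emph{Lower tail.} The event $\Lambda=-\infty$ is null under $P_Y$. Applying the upper tail bound to the reversed pair,
\[
P_Y(-\infty<\Lambda<-\eps)\le e^{-\eps}P_{Y'}(\eps<-\Lambda<\infty)\le\delta_\Gamma+\delta/2 .
\]
The three contributions sum to $\delta+2\delta_\Gamma+\delta_\partial$.

\emph{Case (a).} If $\delta_\partial=0$, the closed set $\cE$ has full measure in $\cB$, so it equals $\cB$. The same holds for the reversed pair. By Appendix~\ref{app:llr}, the map $U(x)=x+u(x)$ and its counterpart $U'$ are mutually inverse bijections of $\cB$.

A diagonal similarity preserves diagonal entries, so $|\partial_iu_i|\le\beta$ for each real coordinate $i$, and likewise for the reversed pair. Thus $U'_i(y)$ is strictly increasing in $y_i$. Since it takes values in the $i$th interval of $\cB$, it can equal an endpoint only when $y_i$ is that endpoint. Taking $y=U(x)$ shows that $u_i(x)=0$ whenever $x_i$ is an endpoint.

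It follows that $\Psi_i$ is increasing in $x_i$ and fixes both endpoints, so $\Psi(\cB)\subset\cB$. The bound in~\eqref{eq:chernoff} improves to $e^{-L}p_\cB$, and $L=\log(2/\delta)$ suffices.

\emph{Case (b).} In Model F, a power flow solution on a given feeder determines $x$ through~\eqref{eq:S}. So a draw outside $\cB$ cannot produce a voltage in $G_Y(\cB)\cap G_{Y'}(\cB)=G_Y(\cE)$ on either feeder. The computation in Appendix~\ref{app:llr} therefore holds on this set with $p_\cB$ replaced by $1$, and so do both tail bounds. The complement of the set has probability at most $\delta_\cE$. \qed

\section{Proof of Corollary~\ref{cor:compare}}\label{app:compare}

For $k\in\mathcal C_\ell$, let $h_{kt}$ be the $t$th absolute row sum of $(\Sigma^{(\ell)})^{-1}$. Then $\sum_th_{kt}=\gamma^{(\ell)}$ and $h_{kt}\ge1/\Sigma^{(\ell)}_{tt}\ge1$. Also $|s_{kt}|\ge p_{\min}^{(\ell)}$ on $\cB$. With $\bar\Gamma=\max_\cB\Gamma$ and $\delta_\Gamma=0$, these facts give
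\[
c^2\bar\Gamma\le5\bar\psi^2,\qquad\sqrt T\rho\le\bar\psi .
\]
Since $\alpha\le\alpha_0$ and $\tau\ge\sqrt{nT}$, formula~\eqref{eq:old} implies $\bar\eps\ge\sqrt T\alpha+\bar\psi$. Hence $\alpha+\rho\le\bar\eps/\sqrt T\le1/4$, and Theorem~\ref{thm:main} applies with
\[
\beta\le\frac{4\bar\eps}{3\sqrt T}\le\frac13,\qquad\mu\le\frac43\sqrt5\,\bar\eps\le3\bar\eps .
\]
Substitute these into~\eqref{eq:eps}. Case (a) of the theorem gives the failure probability $\delta$ of~\cite{source}. Case (b) gives the failure probability $\delta+\delta_\cE$ of~\cite{followup}, because the operating event defined there is contained in $\cE$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The adversary computes $\hat s_{kt}=[S_{Y,t}(v_t)]_k$ for $k\in\cK$. Under $Y$ this is the sampled load $s_{kt}$. Under $Y'$ it is $s_{kt}+\xi_{kt}$, where
\[
\xi_{kt}=\frac rd\,\zeta\,v_{kt}\sum_{l\in\cK}\bar v_{lt},\qquad|\xi_{kt}|\le rV_{\max}^2\le\rho|s_{kt}| .
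\]
Put $a=rV_0^2$, so that $a\le\rho s_{\min}$. If $\zeta=e^{j\varphi}$, projecting onto the direction of $s_{kt}$ and using~\eqref{eq:sector} gives, under $Y'$,
\begin{equation}\label{eq:magshift}
|\hat s_{kt}|\ge|s_{kt}|+a .
\end{equation}
If $\zeta=je^{j\varphi}$, then $\im(\xi_{kt}/s_{kt})\ge a/|s_{kt}|$. For $\rho<1$ the principal arguments add, and a positive angle is at least its sine. So under $Y'$,
\begin{equation}\label{eq:angshift}
\arg\hat s_{kt}-\arg s_{kt}=\arg(1+\xi_{kt}/s_{kt})\ge\frac{a}{(1+\rho)|s_{kt}|}.
\end{equation}

\emph{Part (a).} Let $g$ be the geometric mean of the $dT$ numbers $|s_{kt}|$ with $k\in\cK$. Define
\[
X=\frac{\sqrt{dT}}{\sigma}\log\frac g{s_0}\quad\text{if }\sigma_*=\sigma,\qquad
X=\frac1{\sigma_\theta\sqrt{dT}}\sum_{k\in\cK,\,t\le T}(\arg s_{kt}-\theta_k)\quad\text{otherwise}.
\]
Before truncation, $X$ is standard normal. Let $\hat X$ be the same statistic computed from $\hat s$. Under $Y$ we have $\hat X=X$. We claim that under $Y'$,
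\begin{equation}\label{eq:shift}
\hat X\ge X+\frac{a\sqrt{dT}}{(1+\rho)\sigma_*g}.
\end{equation}
In the first case, \eqref{eq:magshift} and superadditivity of the geometric mean show that the geometric mean of the $|\hat s_{kt}|$ is at least $g+a$. Since $a/g\le\rho$, we have $\log(1+a/g)\ge a/((1+\rho)g)$. In the second case, sum~\eqref{eq:angshift} and note that the average of $1/|s_{kt}|$ is at least $1/g$. This proves the claim.

Let $s_1=s_0e^{\sigma\sqrt{2\log(1/\delta)/(dT)}}$. Before truncation, $\Pr(g>s_1)=Q(\sqrt{2\log(1/\delta)})\le\delta$. When $g\le s_1$, the shift in~\eqref{eq:shift} is at least $\mu_-$. Conditioning on $\cB$ lowers any probability by at most $\delta$ and multiplies it by at most $1/(1-\delta)$. The event $F=\{\hat X>z+\mu_-\}$ therefore satisfies
\[
P_{Y'}(F)\ge Q(z)-2\delta,\qquad P_Y(F)\le\frac{Q(z+\mu_-)}{1-\delta}.
\]
The DP inequality gives
\[
e^\eps Q(z+\mu_-)\ge(1-\delta)(Q(z)-3\delta)\ge Q(z)-4\delta .
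\]
Translating the Gaussian integral gives $Q(z+\mu_-)\le e^{-\mu_-z-\mu_-^2/2}Q(z)$, and~\eqref{eq:lower} follows.

\emph{Part (b).} Now let $X$ and $\hat X$ be the averages of $|s_{kt}|$ and $|\hat s_{kt}|$. The law of $X$ is the same for both feeders. By~\eqref{eq:magshift}, for every real $y$,
\[
\Pr(y-a<X\le y)\le P_{Y'}(\hat X>y)-P_Y(\hat X>y)\le1-e^{-\eps}+\delta\le\eps+\delta .
\]
By Chebyshev's inequality, some open interval of length $4\varsigma/\sqrt{dT}$ contains $X$ with probability at least $3/4$. It is covered by at most $1+4\varsigma/(a\sqrt{dT})$ intervals of the form $(y-a,y]$. Summing over these intervals proves the bound. \qed

\section{Proof of Corollary~\ref{cor:tight}}\label{app:tight}

\emph{Upper bound.} Take $h_{kt}=\sigma_*^{-2}$. The coordinates remain independent under $\nu$. Since $\cB$ is centered, the mean of $|s_{kt}|^{-2}$ equals $s_0^{-2}\,\mathbb E_\nu\cosh(2\log(|s_{kt}|/s_0))$. Symmetric truncation lowers this expectation, so the mean is at most $e^{2\sigma^2}/s_0^2$.

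We use the following consequence of Bernstein's inequality~\cite{blm}. A sum of independent variables in $[0,B]$ with total mean at most $M$ exceeds $(\sqrt M+\sqrt{By})^2$ with probability at most $e^{-y}$. A union bound over the buses then allows $\delta_\Gamma=\delta$ with
\[
\sqrt{\bar\Gamma}=\sqrt{\sigma_*^{-2}+4}\,\Bigl(\frac{e^{\sigma^2}\sqrt T}{s_0}+\frac{\sqrt{\log(n/\delta)}}{s_{\min}}\Bigr).
\]
Also $\sqrt{2T}\alpha\le4\sqrt{dT}\,m\kappa rV_{\max}/V_{\min}$. Hence
\begin{equation}\label{eq:ratio}
\frac{\mu}{\mu_*}\le\frac{\kappa}{(1-\rho)V_0^2}\biggl[V_{\max}^2\sqrt{1+4\sigma_*^2}\,\Bigl(e^{\sigma^2}+\frac{s_0}{s_{\min}}\sqrt{\frac{\log(n/\delta)}T}\Bigr)+\frac{4V_{\max}}{V_{\min}}\,ms_0\sigma_*\biggr].
\end{equation}
Under the hypotheses, the right side is bounded in terms of the four quantities in the statement.

We have $L\le\log(4/\delta)\le T(s_{\min}/s_0)^2\le T$ and $\sqrt{\bar\Gamma}\ge2\sqrt T/s_0$. Therefore
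\[
\beta\sqrt L\le\frac{\alpha\sqrt T+c\sqrt{\bar\Gamma}/2}{1-\rho}\le\mu .
\]
Since $\beta\le1/3$ and $\delta_\partial\le\delta$, Theorem~\ref{thm:main} gives $(\eps,4\delta)$-PDP with $\eps\le\frac34\mu^2+(1+\sqrt2)\mu\sqrt{\log(4/\delta)}$.

\emph{Lower bound.} Apply Theorem~\ref{thm:lower}(a) with $4\delta$ in place of $\delta$, and choose $z$ so that $Q(z)=2\sqrt\delta$. For $\delta\le10^{-3}$, this $z$ is at least an absolute constant times $\sqrt{\log(1/\delta)}$. The last term of~\eqref{eq:lower} is $\log(1-8\sqrt\delta)\ge-16\sqrt\delta$. The hypotheses also give $\mu_-\ge\frac45e^{-\sqrt2}\mu_*$. Since PDP implies DP, both bounds hold for both notions. \qed

\section{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

\emph{Part (a).} After exchanging the feeders if necessary, \eqref{eq:compat} fails for some $k$ and $t$. Put $\chi(v)=\im\bigl(e^{-j\theta_k}[S_{Y',t}(v)]_k\bigr)$. Under $Y'$ we always have $\chi(v_t)=0$.

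The function $x\mapsto\chi(G_{Y,t}(x_t))$ is continuous on $\cB$ and is not identically zero. By the analytic inverse function theorem, it is real-analytic on the interior of $\cB$, which is connected. Its zero set therefore has Lebesgue measure zero. So $\chi(v_t)\ne0$ almost surely under $Y$.

\emph{Part (b).} Let the admittance of the line change by $y\ne0$. Then
\[
\Delta s_k=-v_k\,\overline{y(v_k-v_l)},\qquad\Delta s_l=v_l\,\overline{y(v_k-v_l)} .
\]
Compatibility would place these numbers in $e^{j\theta_k}\R$ and $e^{j\theta_l}\R$, respectively. At each $x\in\cB$ we would then have either $v_k=v_l$ or $v_k/v_l=-\Delta s_k/\Delta s_l\in e^{j(\theta_k-\theta_l)}\R$. The phase of $v_k/v_l$ would take at most three values on the unit circle. It is continuous on the connected set $\cB$, so it would be constant, contrary to the hypothesis. \qed

\end{document}
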